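# Sharp Convergence Error of SGD with Random Reshuffle under Model Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Zhou (2020) proved that, for weakly strongly convex and possibly nonconvex sample losses, SGD with random reshuffle and step size $1/L$ converges linearly up to an error $O(\epsilon/\bar\mu)$. Here $\epsilon$ is the minimizer incoherence and $\bar\mu$ is the average curvature. We determine the worst-case error, up to absolute constants, for every step size $\eta\le 1/L$. With $n$ samples, $\gamma=\eta L$ and $\kappa=L/\bar\mu$, it is

$$\frac{\epsilon}{\bar\mu}\,\min\Big\{1,\ n\gamma^2,\ \sqrt n\,\gamma^{3/2},\ \gamma+\frac{\kappa}{n}\Big\}.$$

The upper bound holds for the last iterate and has no logarithmic factors. It requires a convex solution set on which the sample gradients are constant, which is automatic for a unique minimizer or for convex losses. The lower bound holds for every sequence of permutations. It follows that the worst-case error of random reshuffle can exceed that of random sampling by a factor of order $\min\{n,\kappa\}^{1/3}$, and by no more. The dominance of random reshuffle known in convex optimization therefore fails under weak strong convexity.

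## 1 Introduction

Consider the finite-sum problem

$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad n\ge2, \tag{P}$$

where $\ell_i$ is the loss on the $i$-th sample. Stochastic gradient descent (SGD) can draw the samples independently (*random sampling*), or pass through a fresh random permutation in each epoch (*random reshuffle*). The second scheme is the usual one in practice. It is harder to analyze because its gradients are biased.

Ma and Zhou (2020) studied random reshuffle for $L$-smooth losses that are $\mu_i$-weakly strongly convex. This condition compares a point only with its nearest minimizer, so it allows nonconvex losses. Their Theorem 3 states that, with step size $1/L$, after $B$ epochs

$$\mathbb E\,\mathrm{dist}^2(\theta_{nB})\le\alpha^B\,\mathrm{dist}^2(\theta_0)+(1-\alpha^B)\,\frac{2\epsilon\overline M}{L(1-\alpha)}. \tag{1}$$

Here $\mathrm{dist}$ is the distance to the solution set, $\alpha=\prod_i(1-\mu_i/L)$, and $\overline M$ is an explicit function of the ratios $\mu_i/L$. The error $2\epsilon\overline M/(L(1-\alpha))$ is at most $2\epsilon/\bar\mu$, with equality when the $\mu_i$ coincide. Their argument applies to smaller step sizes too, but the resulting error does not vanish with the step size. Later analyses give vanishing errors, but those we know of need either convex sample losses or a step size $O(1/(nL))$. This leaves two questions.

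- How does the convergence error depend on the step size over the whole range $(0,1/L]$ when the sample losses are nonconvex?
- Random reshuffle is never worse than random sampling in the worst case over smooth convex problems (Liu, 2026). Does this remain true under weak strong convexity, as the comparison of upper bounds by Ma and Zhou suggests?

### 1.1 Our Contributions

We answer both questions in terms of

$$\Phi:=\min\Big\{1,\ n\gamma^2,\ \sqrt n\,\gamma^{3/2},\ \gamma+\frac\kappa n\Big\},\qquad\gamma:=\eta L,\quad\kappa:=\frac L{\bar\mu}.$$

- **Upper bound.** Theorem 1 keeps the product form of the rate in (1) and reduces the error to $O(\bar\epsilon\,\Phi/\bar\mu)$, where $\bar\epsilon\le\epsilon$ is the average minimizer incoherence. The factor $\Phi$ requires a condition on the solution set (Assumption 3), and Proposition 1 shows that this condition cannot be omitted. The $\gamma^{3/2}$ term comes from a descent inequality for the average of the losses not yet visited in the epoch.
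- **Matching lower bound.** Theorem 2 shows that $\Phi$ is optimal for all $n$, all $\kappa\ge3$ and all $\gamma\le1$. The hard instances satisfy all assumptions of Ma and Zhou, and they are hard for every sequence of permutations.
- **Comparison.** The worst-case error of random sampling is of order $\bar\epsilon\gamma/\bar\mu$. Random reshuffle is thus better when $\gamma\ll1/n$, worse when $1/n\ll\gamma\ll\min\{1,\kappa/n\}$, and comparable otherwise.

### 1.2 Related Works

**SGD with random sampling.** Weak strong convexity is the quasi-strong convexity of Necoara et al. (2019). Under conditions of this type, random sampling has error $O(\eta\sigma^2/\mu)$, where $\sigma^2$ is the gradient variance at a solution (Gower et al., 2019).

**Random reshuffle with convex losses.** For $\mu$-strongly convex sample losses, Mishchenko et al. (2020) obtained the error $\eta^2nL\sigma^2/(2\mu)$ for all $\eta\le1/L$. For convex losses, Liu (2026) obtained the error $\eta\sigma^2\min\{1,\eta nL\}$ in function value at the averaged iterate. That work also gives matching lower bounds and a restarted method for quadratic growth. Chen and Zhang (2026) and Liu, Guo and Han (2026) treat the last iterate up to logarithmic factors. Earlier lower bounds are due to Safran and Shamir (2021) and Cha et al. (2023), among others. De Sa (2020) gave individual instances on which reshuffling is slower than sampling.

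In our notation, the convex theory corresponds to $\min\{n\gamma^2,\gamma\}$. We show that this expression survives without convexity for small and for large step sizes, and that two new regimes appear in between.

**Random reshuffle with nonconvex losses.** Ahn et al. (2020), Li (2026) and Emmanouilidis et al. (2026) assume, respectively, a Polyak–Łojasiewicz inequality, strong convexity and quasi-strong monotonicity. They impose these only on the average, which is more general than our setting in that respect, but they use step sizes $O(1/(nL))$. Nguyen and Tran (2022) study shuffling under a relaxation of star-convexity.

**Borrowed techniques.** Subtracting the partial sums of the gradients at a solution from the iterates goes back to Mishchenko et al. (2020), and is the *shadow sequence* of Liu, Guo and Han (2026). Maclaurin's inequality was used for reshuffling by Ma and Zhou (2020). Our lower bound uses the extension theorem of Wells (1973). Its design draws on the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989) and on Whitney's (1935) function that varies along a curve of critical points.

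## 2 Preliminaries on Model Incoherence

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The symbols $C$, $c$, $O(\cdot)$ and $\asymp$ involve only absolute constants.

**Assumption 1 (Existence of solutions).** Each $\ell_i$ is differentiable and $\ell_i^*:=\inf\ell_i>-\infty$. The set $\Theta^*$ of minimizers of $f$ is nonempty.

**Assumption 2.** There are $\mu_1,\dots,\mu_n\in[0,L]$ with $\bar\mu:=\frac1n\sum_i\mu_i>0$ such that, for all $i$, $x$ and $y$:

1. $\ell_i(x)\le\ell_i(y)+\langle\nabla\ell_i(y),x-y\rangle+\frac L2\|x-y\|^2$.
2. $\ell_i(\omega)\ge\ell_i(x)+\langle\nabla\ell_i(x),\omega-x\rangle+\frac{\mu_i}2\|x-\omega\|^2$ for every point $\omega\in\Theta^*$ nearest to $x$.

Ma and Zhou also require item 2 at the nearest minimizers of $\ell_i$ itself. Our upper bounds do not need this, and the instances of Theorem 2 satisfy it.

### 2.1 Minimizer Incoherence

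**Definition 1 (Ma and Zhou, 2020).** The minimizer incoherence of $\ell_i$ is $\epsilon_i:=\sup_{\theta\in\Theta^*}\ell_i(\theta)-\ell_i^*$. We assume it is finite, and set $\epsilon:=\max_i\epsilon_i$ and $\bar\epsilon:=\frac1n\sum_i\epsilon_i$.

The sharp bound needs the disagreement among the samples to be the same at all solutions.

**Assumption 3.** The set $\Theta^*$ is convex, and each $\nabla\ell_i$ takes a constant value $g_i$ on $\Theta^*$.

This holds if the minimizer is unique, and it is a standard fact that it holds if all $\ell_i$ are convex. We put $\sigma^2:=\frac1n\sum_i\|g_i\|^2$.

### 2.2 Curvature Incoherence

**Definition 2.** The curvature incoherence at step size $\eta$ is $\alpha_\eta:=\prod_{i=1}^n(1-\eta\mu_i)$.

At $\eta=1/L$ this is the constant $\alpha$ in (1). Some of the $\mu_i$ may be zero.

## 3 SGD with Random Reshuffle

The algorithm is

$$\theta_{k+1}=\theta_k-\eta\nabla\ell_{\xi(k)}(\theta_k),\qquad k=0,1,\dots$$

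Under random reshuffle, the blocks $(\xi(nB),\dots,\xi(nB+n-1))$ are independent uniform permutations of $[n]=\{1,\dots,n\}$. Under random sampling, the $\xi(k)$ are independent and uniform on $[n]$.

We use three preliminary results. The first describes one iteration.

**Lemma 1.** Let Assumptions 1 and 2 hold and $\eta\le1/L$. Let $x^+=x-\eta\nabla\ell_i(x)$, and let $\omega\in\Theta^*$ be nearest to $x$. Then

$$\begin{aligned}\mathrm{dist}^2(x^+)&\le(1-\eta\mu_i)\,\mathrm{dist}^2(x)-2\eta(1-\gamma)\big(\ell_i(x)-\ell_i(\omega)\big)+2\eta\gamma\epsilon_i\\&\le(1-\eta\mu_i)\,\mathrm{dist}^2(x)+2\eta\epsilon_i.\end{aligned}$$

The second handles unequal curvatures. Let $\pi:\{0,\dots,n-1\}\to[n]$ be a uniform bijection. For $\lambda_1,\dots,\lambda_n\in[0,1]$ with mean $\bar\lambda$, define $W_k:=\prod_{j=k}^{n-1}(1-\lambda_{\pi(j)})$, so that $W_n=1$. The weight $W_k$ depends only on the set of samples unused at time $k$. It is therefore determined by $\pi(0),\dots,\pi(k-1)$.

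**Lemma 2.** For $0\le k<n$ and $J\subset\{k,\dots,n-1\}$,

$$\mathbb E[W_{k+1}\mid\pi(k)]\le e^{1-(n-k-1)\bar\lambda},\qquad\mathbb E\big[W_k\,\big|\,\pi|_J\big]\le e^{-(n-k-|J|)\bar\lambda}.$$

The third removes the linear parts of the losses.

**Lemma 3.** Let Assumptions 1–3 hold. Define $v(x):=x-\mathrm{proj}_{\Theta^*}(x)$ and $h_i(x):=\ell_i(x)-\ell_i(\omega)-\langle g_i,x-\omega\rangle$ for $\omega\in\Theta^*$. Then $h_i$ does not depend on $\omega$, the map $v$ is $1$-Lipschitz, $\sum_ig_i=0$, and $\sigma^2\le2L\bar\epsilon$. Moreover,

$$\langle\nabla h_i,v\rangle\ge h_i+\frac{\mu_i}2\mathrm{dist}^2,\qquad h_i\ge\frac{\mu_i}2\mathrm{dist}^2,\qquad\|\nabla h_i\|^2\le2Lh_i. \tag{2}$$

## 4 Analysis under Minimizer Incoherence

### 4.1 Convergence Rate Analysis

**Theorem 1 (Random reshuffle).** Let Assumptions 1–3 hold, and run SGD with random reshuffle and any step size $\eta\in(0,1/L]$. Then, for all $B\ge1$,

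$$\mathbb E\,\mathrm{dist}^2(\theta_{nB})\le\alpha_\eta^B\,\mathrm{dist}^2(\theta_0)+C\,(1-\alpha_\eta^B)\,\frac{\bar\epsilon}{\bar\mu}\,\Phi.$$

If $\gamma\le\min\{1/10,n^{-1/3}\}$, then $\bar\epsilon$ may be replaced by $\sigma^2/L$. Without Assumption 3, the displayed bound holds with $\Phi$ replaced by $1$.

With $T:=\min\{n,\kappa\}$, the factor $\Phi$ has the following order.

| Range of $\gamma=\eta L$ | $(0,\ 1/n]$ | $[1/n,\ T^{2/3}/n]$ | $[T^{2/3}/n,\ T/n]$ | $[T/n,\ 1]$ |
|---|---|---|---|---|
| Order of $\Phi$ | $n\gamma^2$ | $\sqrt n\,\gamma^{3/2}$ | $T/n$ | $\gamma$ |

At $\eta=1/L$, the gain over (1) is the replacement of $\epsilon$ by $\bar\epsilon$, at the price of a constant. For smaller step sizes the error decreases and eventually vanishes quadratically. In the third regime, reducing the step size does not reduce the order of the error.

The exponent $3/2$ has a simple origin. The iterate can exploit the bias of reshuffling only by drifting during the epoch. Its drift is the gradient of the average unvisited loss, so drifting decreases that average. Each step can raise the average again by about $L\eta^2\sigma^2$. This limits the drift to about $\sigma\sqrt\gamma$, which gives the $\gamma^{3/2}$ term.

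### 4.2 Tightness of the Convergence Error

**Theorem 2 (Every order).** Let $n\ge2$, $L\ge3\mu>0$ and $\eta\in(0,1/L]$, and define $\Phi$ with $\kappa=L/\mu$. There are a problem (P) in dimension at most $2n+1$, with $\epsilon>0$, and a point $\theta_0$ with the following properties.

1. Each $\nabla\ell_i$ is $L$-Lipschitz, and $f$ and each $\ell_i$ have unique minimizers.
2. Each $\ell_i$ satisfies Assumption 2.2 with $\mu_i=\mu$, both at the minimizer of $f$ and at its own minimizer.
3. For every sequence of epoch permutations,
$$\liminf_{k\to\infty}\mathrm{dist}^2(\theta_k)\ge c\,\frac\epsilon\mu\,\Phi.$$

Thus no rule for choosing the permutations, adaptive or not, improves the worst-case error of random reshuffle by more than a constant. This includes incremental sampling.

For the two middle regimes, one block of coordinates records which samples have been used. The losses read this record and drag a second block against the accumulated noise. The work done in this motion keeps a last coordinate away from the solution.

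The next result concerns the extra assumption in Theorem 1.

**Proposition 1.** There is an absolute constant $L$ such that, for every sufficiently small $\eta$, some problem with $n=2$ and a suitable $\theta_0$ has the following properties. It satisfies Assumptions 1 and 2, the set $\Theta^*$ is a line, and $\bar\epsilon\Phi/\bar\mu=O(\eta)$. Yet $\mathrm{dist}^2(\theta_{2B})\ge1/16$ for all $B$ and all sequences of permutations.

### 4.3 Comparison to Other Sampling Schemes

The upper bound in the next statement is standard; compare Gower et al. (2019).

**Proposition 2 (Random sampling).** Under Assumptions 1 and 2, SGD with random sampling and $\eta\le1/L$ satisfies

$$\mathbb E\,\mathrm{dist}^2(\theta_k)\le(1-\eta\bar\mu)^k\,\mathrm{dist}^2(\theta_0)+\frac{2\bar\epsilon\gamma}{\bar\mu}.$$

For $\kappa\ge3$, the error term is attained up to a constant on a strongly convex problem.

Fix $n$, $\gamma$ and $\kappa\ge3$. Define the *worst-case error* of a scheme as the supremum of $(\bar\mu/\bar\epsilon)\limsup_B\mathbb E\,\mathrm{dist}^2(\theta_{nB})$. The supremum is over all initial points and all problems, in any dimension, that satisfy Assumptions 1–3 with $\bar\epsilon>0$.

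**Corollary 1.** The worst-case error is of order $\Phi$ under random reshuffle and of order $\gamma$ under random sampling. Their ratio satisfies

$$\max_{0<\gamma\le1}\frac\Phi\gamma\asymp\min\{n,\kappa\}^{1/3}.$$

Indeed, with $\tau=n\gamma$ we have $\Phi/\gamma=\min\{n/\tau,\tau,\sqrt\tau,1+\kappa/\tau\}$. This is at most $1+T^{1/3}$, and it equals $T^{1/3}$ at $\tau=T^{2/3}$. Proposition 2 also applies to the instance of Theorem 2, so the separation occurs on a single problem.

## 5 Conclusion

We characterized the convergence error of SGD with random reshuffle under weak strong convexity, up to constants, for all step sizes up to $1/L$. The error has four regimes, two of which are absent from the convex theory. In those two regimes random reshuffle can lose to random sampling, by at most a cube-root factor. We did not optimize constants. The sharp error in fixed dimension, and the sharp error without Assumption 3, remain open.

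## References

- K. Ahn, C. Yun, S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018. arXiv:1706.02235.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
- Z. Chen, Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
- C. De Sa. Random reshuffling is not always better. NeurIPS, 2020.
- K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
- R. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik. SGD: general analysis and improved rates. ICML, 2019.
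- M. Krasnosel'skii, A. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.
- J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.
- H. Liu, T. Guo, C. Han. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: relaxed stepsize conditions and beyond. arXiv:2610.29166, 2026.
- Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406, 2026. Preliminary version at COLT 2026.
- S. Ma, Y. Zhou. Understanding the impact of model incoherence on convergence of incremental SGD with random reshuffle. ICML, 2020. arXiv:2007.03509.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
- I. Necoara, Yu. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. Math. Program., 2019.
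- L. Nguyen, T. Tran. On the convergence to a global solution of shuffling-type gradient algorithms. arXiv:2206.05869, 2022.
- I. Safran, O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.
- J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 1973.
- H. Whitney. A function not constant on a connected set of critical points. Duke Math. J., 1935.

---

# Appendix

Auxiliary notation is local to each section.

## A Proof of Lemmas 1–3

**Lemma 1.** Applying Assumption 2.1 to a gradient step of length $1/L$ gives

$$\|\nabla\ell_i(x)\|^2\le2L(\ell_i(x)-\ell_i^*)\le2L(\ell_i(x)-\ell_i(\omega)+\epsilon_i). \tag{3}$$

Expand $\|x^+-\omega\|^2$. Bound the inner product by Assumption 2.2 and the squared gradient by (3). This gives the first inequality. The second follows from $\ell_i(x)-\ell_i(\omega)\ge-\epsilon_i$. ∎

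**Lemma 2.** Let $I$ and $J$ be disjoint sets of positions with $I\ne\emptyset$, and put $\Lambda=\sum_{j\in J}\lambda_{\pi(j)}$. Given $\pi|_J$, the set $\pi(I)$ is uniform among the $|I|$-subsets of the other $n-|J|$ indices. Maclaurin's inequality and $|I|\le n-|J|$ give

$$\mathbb E\Big[\prod_{j\in I}(1-\lambda_{\pi(j)})\,\Big|\,\pi|_J\Big]\le\Big(1-\frac{n\bar\lambda-\Lambda}{n-|J|}\Big)^{|I|}\le e^{\Lambda-|I|\bar\lambda}.$$

The final bound also holds for empty $I$. For the first claim take $J=\{k\}$ and $I=\{k+1,\dots,n-1\}$. For the second take $I=\{k,\dots,n-1\}\setminus J$ and use $\prod_{j\in J}(1-\lambda_{\pi(j)})\le e^{-\Lambda}$. ∎

**Lemma 3.** The function $\ell_i-\langle g_i,\cdot\rangle$ has zero gradient on the convex set $\Theta^*$, so it is constant there. Hence $h_i$ does not depend on $\omega$. The residual of the projection onto a closed convex set is $1$-Lipschitz. Also $\sum_ig_i=n\nabla f(\omega)=0$, and (3) at $x=\omega$ gives $\sigma^2\le2L\bar\epsilon$.

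The first inequality in (2) restates Assumption 2.2. For the second, let $\omega=\mathrm{proj}_{\Theta^*}(x)$ and $\varphi(t)=h_i(\omega+tv(x))$. Every point of the segment $[\omega,x]$ projects to $\omega$. Thus $t\varphi'(t)\ge\varphi(t)+\frac{\mu_i}2t^2\|v(x)\|^2$, that is,

$$\big(\varphi(t)/t\big)'\ge\tfrac{\mu_i}2\|v(x)\|^2,\qquad\lim_{t\downarrow0}\varphi(t)/t=0. \tag{4}$$

Integrating over $(0,1]$ gives the second inequality. Finally, $h_i$ is nonnegative and satisfies Assumption 2.1, so the argument for (3) gives the third. ∎

## B Proof of Theorem 1

Consider one epoch with a fixed starting point $x_0$, permutation $\pi$ and iterates $x_0,\dots,x_n$. Write $\alpha=\alpha_\eta$, and let $\mathbb E_k$ denote expectation given $\pi(0),\dots,\pi(k-1)$. Call $E$ *admissible* if, for every $x_0$,

$$\mathbb E\,\mathrm{dist}^2(x_n)\le\alpha\,\mathrm{dist}^2(x_0)+C(1-\alpha)E.$$

Iterating this inequality over epochs gives a bound of the form in Theorem 1. It therefore suffices to find the required admissible values.

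Put $a=\eta\bar\mu n$, $\tau=n\gamma$ and $n_*=\min\{n,1/(\eta\bar\mu)\}$. Since $\alpha\le e^{-a}$,

$$1-\alpha\ge1-e^{-a/2}\ge\tfrac13\min\{a,1\}=\tfrac13\eta\bar\mu n_*. \tag{5}$$

If $\bar\lambda\ge\eta\bar\mu$, then $\sum_{N=0}^{n-1}e^{-N\bar\lambda}\le2n_*$. So Lemma 2 gives, for any numbers $b_i\ge0$,

$$\sum_{k=0}^{n-1}\mathbb E[W_{k+1}b_{\pi(k)}]\le2e\,n_*\cdot\frac1n\sum_ib_i. \tag{6}$$

Under Assumption 3, the identity $\sum_ig_i=0$ gives $\mathbb E\langle g_{\pi(j)},g_{\pi(l)}\rangle=-\sigma^2/(n-1)$ for $j\ne l$. This yields the familiar formula

$$\mathbb E\Big\|\sum_{j\in J}g_{\pi(j)}\Big\|^2=\frac{|J|(n-|J|)}{n-1}\sigma^2\le|J|\sigma^2. \tag{7}$$

We write $\bar g_k=\mathbb E_kg_{\pi(k)}=\frac1{n-k}\sum_{j\ge k}g_{\pi(j)}$.

### B.1 The term $1$

Take $\lambda_i=\eta\mu_i$. Unrolling Lemma 1 gives

$$\mathrm{dist}^2(x_n)\le\alpha\,\mathrm{dist}^2(x_0)+2\eta\sum_kW_{k+1}\epsilon_{\pi(k)}.$$

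By (6) and (5), $\bar\epsilon/\bar\mu$ is admissible. This does not use Assumption 3, so it proves the last claim of the theorem. It also settles the case $\gamma>1/10$, where $\Phi\ge1/50$.

From now on, Assumption 3 holds and $\gamma\le1/10$.

### B.2 The term $\gamma+\kappa/n$

Take $\lambda_i=\frac32\eta\mu_i$. For $x^+=x-\eta\nabla\ell_i(x)$ we have $\mathrm{dist}(x^+)\le\|v-\eta g_i-\eta\nabla h_i\|$, with $v$ and $h_i$ evaluated at $x$. By (2),

$$\mathrm{dist}^2(x^+)\le(1-\eta\mu_i)\|v\|^2-2\eta\langle g_i,v\rangle+2\eta^2\|g_i\|^2-(2-4\gamma)\eta h_i.$$

Moreover,

$$2\eta\lambda_i|\langle g_i,v\rangle|\le\eta^2\|g_i\|^2+\lambda_i^2\|v\|^2\le\eta^2\|g_i\|^2+\tfrac92\eta\gamma h_i.$$

Since $(2-\frac{17}2\gamma)h_i\ge h_i\ge\frac{\mu_i}2\|v\|^2$, we obtain

$$\mathrm{dist}^2(x^+)\le(1-\lambda_i)\big(\|v\|^2-2\eta\langle g_i,v\rangle\big)+3\eta^2\|g_i\|^2.$$

Apply this at step $k$, multiply by $W_{k+1}$, and recall that $W_k$ is known at time $k$. With $V_k=\mathbb E[W_k\,\mathrm{dist}^2(x_k)]$, the Cauchy–Schwarz inequality gives

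$$V_{k+1}\le V_k+2A_k\sqrt{V_k}+B_k,$$

where $A_k=\eta(\mathbb E\,W_k\|\bar g_k\|^2)^{1/2}$ and $B_k=3\eta^2\,\mathbb E\,W_{k+1}\|g_{\pi(k)}\|^2$. By induction,

$$\sqrt{V_n}\le\Big(V_0+\sum_kB_k\Big)^{1/2}+\sum_kA_k.$$

By (6), $\sum_kB_k\le C\eta^2\sigma^2n_*$. To bound $A_k$, let $N=n-k$ and split $\{k,\dots,n-1\}$ into sets $J_1,J_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Conditioning on each part in turn, Lemma 2 and (7) give

$$\mathbb E\,W_k\|\bar g_k\|^2\le\frac2{N^2}\sum_{l=1}^2\mathbb E\Big[W_k\Big\|\sum_{j\in J_l}g_{\pi(j)}\Big\|^2\Big]\le\frac{2\sigma^2}Ne^{-\bar\lambda(N-1)/2}.$$

Hence

$$\sum_kA_k\le\sqrt2\,\eta\sigma\sum_{N=1}^nN^{-1/2}e^{-\bar\lambda(N-1)/4}\le C\eta\sigma\sqrt{n_*}.$$

Next, $W_0\le\alpha\prod_i(1-\eta\mu_i/2)\le\alpha e^{-a/2}$. Use $(s+t)^2\le s^2/q+t^2/(1-q)$ with $q=e^{-a/2}$, and then (5) twice:

$$\mathbb E\,\mathrm{dist}^2(x_n)-\alpha\,\mathrm{dist}^2(x_0)\le\frac{C\eta^2\sigma^2n_*}{1-e^{-a/2}}\le C'(1-\alpha)\frac{\sigma^2}{\bar\mu^2n_*}.$$

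Thus $\frac{\sigma^2}{L\bar\mu}(\gamma+\kappa/n)$ is admissible.

If $a>1$, then $\gamma>\kappa/n\ge1/n$, and so $\gamma+\kappa/n\le2\min\{n\gamma^2,\sqrt n\gamma^{3/2}\}$. For the two remaining terms we may therefore assume $a\le1$.

### B.3 The term $n\gamma^2$

Take $\lambda_i=\eta\mu_i$. Since $1-t\ge4^{-t}$ on $[0,\frac12]$, we have $\frac14\le W_k\le1$. Define

$$s_k=-\eta\sum_{j<k}g_{\pi(j)},\qquad y_k=x_k-s_k,\qquad\Delta_k=v(x_k)-v(y_k).$$

Then $y_0=x_0$, $y_n=x_n$ and $\|\Delta_k\|\le\|s_k\|$. Write $i=\pi(k)$, $h=h_i(x_k)$ and $p=\nabla h_i(x_k)$, so that $y_{k+1}=y_k-\eta p$. Expanding $\|v(y_k)-\eta p\|^2$ and using (2),

$$\mathrm{dist}^2(y_{k+1})\le\mathrm{dist}^2(y_k)-\eta\mu_i\,\mathrm{dist}^2(x_k)-2\eta(1-\gamma)h+2\eta\langle p,\Delta_k\rangle.$$

We also have

$$\mu_i\,\mathrm{dist}^2(y_k)\le\tfrac32\mu_i\,\mathrm{dist}^2(x_k)+3\mu_i\|s_k\|^2\le\mu_i\,\mathrm{dist}^2(x_k)+h+3\mu_i\|s_k\|^2,$$

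$$2\eta^2\mu_i|\langle p,\Delta_k\rangle|\le\eta\mu_i\big(\eta^2\|p\|^2+\|s_k\|^2\big)\le2\eta\gamma^2h+\eta\mu_i\|s_k\|^2.$$

Since $1-2\gamma-2\gamma^2\ge\frac12$, these three inequalities give

$$\mathrm{dist}^2(y_{k+1})\le(1-\eta\mu_i)\big(\mathrm{dist}^2(y_k)+2\eta\langle p,\Delta_k\rangle\big)-\frac\eta2h+4\eta\mu_i\|s_k\|^2. \tag{8}$$

Let $H_k=\frac1{n-k}\sum_{j\ge k}h_{\pi(j)}$ be the average over the unvisited samples. For $0\le k<n$, set

$$\bar p_k=\nabla H_k(x_k)=\mathbb E_kp,\qquad\hat h_k=\mathbb E\,H_k(x_k)=\mathbb E\,h,\qquad\phi_k=\frac{k(n-k)}{n^2},$$

and define

$$\hat h=\frac1n\sum_k\hat h_k,\qquad X=\frac1n\sum_k\phi_k\,\mathbb E\|\bar p_k\|^2.$$

By (7), $\mathbb E\|s_k\|^2\le2\eta^2n\sigma^2\phi_k$.

Given $\pi(k)=i$, the vector $-s_k/\eta$ is a sum of $k\le n-1$ draws without replacement from $\{g_j\}_{j\ne i}$. Its variance is at most $kn\sigma^2/(n-1)\le n\sigma^2$, and its mean has squared norm at most $\|g_i\|^2\le n\sigma^2$. Hence $\mathbb E[\mu_{\pi(k)}\|s_k\|^2]\le2\bar\mu\eta^2n\sigma^2$.

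Multiply (8) by $W_{k+1}$, take expectations and sum over $k$. Both $W_k$ and $\Delta_k$ are known at time $k$, so $p$ may be replaced by $\bar p_k$ in the inner product. Cauchy–Schwarz then gives

$$\mathbb E\,\mathrm{dist}^2(x_n)\le\alpha\,\mathrm{dist}^2(x_0)+\eta n\Big[-\frac{\hat h}8+3\eta\sigma\sqrt{nX}+8a\eta\sigma^2\Big]. \tag{9}$$

By (2), $X\le L\hat h/2$. By Young's inequality and $a\le\tau$, the bracket is at most $C\eta\sigma^2\tau$. By (5), $\eta n\le3(1-\alpha)/\bar\mu$. Hence $\eta\sigma^2\tau/\bar\mu=\frac{\sigma^2}{L\bar\mu}n\gamma^2$ is admissible.

### B.4 The term $\sqrt n\,\gamma^{3/2}$

We may assume $\tau\ge1$ and $n\gamma^3\le1$, since otherwise this term exceeds $n\gamma^2$ or $1$. We prove a better bound on $X$.

Let $N=n-k\ge2$, and keep the notation $i$, $p$. We have $H_{k+1}=(NH_k-h_i)/(N-1)$, so $\mathbb E_kH_{k+1}(x_k)=H_k(x_k)$. The function $H_{k+1}$ satisfies Assumption 2.1. Applying this along the step $x_{k+1}-x_k=-\eta(p+g_i)$ gives

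$$\hat h_{k+1}\le\hat h_k-\frac{\eta N}{N-1}\mathbb E\langle\bar p_k,\bar p_k+\bar g_k\rangle+\frac\eta{N-1}\mathbb E\langle p,p+g_i\rangle+\frac{L\eta^2}2\mathbb E\|p+g_i\|^2.$$

Put $Q_k=\sigma^2+2L\hat h_k$, so that $Q_k\ge\mathbb E\|g_i\|^2+\mathbb E\|p\|^2$. We use

- $\langle\bar p_k,\bar p_k+\bar g_k\rangle\ge\frac12\|\bar p_k\|^2-\frac12\|\bar g_k\|^2$,
- $\mathbb E\|\bar g_k\|^2\le\sigma^2/N$, which follows from (7),
- $\mathbb E\langle p,p+g_i\rangle\le\frac32Q_k$ and $\mathbb E\|p+g_i\|^2\le2Q_k$.

These give

$$\frac\eta2\,\mathbb E\|\bar p_k\|^2\le\hat h_k-\hat h_{k+1}+\eta\Big(\frac4N+\gamma\Big)Q_k. \tag{10}$$

With $\hat h_n:=0$, inequality (10) also holds for $N=1$, because $\mathbb E\|\bar p_k\|^2\le Q_k$.

Multiply (10) by $\phi_k$ and sum. We have $\phi_k/N\le1/n$. Since $\phi_0=0$ and $\hat h_k\ge0$, summation by parts gives

$$\sum_{k=0}^{n-1}\phi_k(\hat h_k-\hat h_{k+1})=\sum_{k=1}^{n-1}(\phi_k-\phi_{k-1})\hat h_k\le\hat h.$$

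Using $1/n\le\gamma$, we conclude that

$$X\le\frac{2\hat h}{\eta n}+10\gamma(\sigma^2+2L\hat h).$$

Therefore

$$\eta^2\sigma^2nX\le10\eta^2\sigma^4\tau+\eta\sigma^2(2+20\gamma\tau)\hat h.$$

By Young's inequality, the bracket in (9) is at most $C\eta\sigma^2(1+\sqrt\tau+\gamma\tau)$. Now $1\le\sqrt\tau$ and $\gamma\tau=\sqrt\tau\sqrt{n\gamma^3}\le\sqrt\tau$. So $\eta\sigma^2\sqrt\tau/\bar\mu=\frac{\sigma^2}{L\bar\mu}\sqrt n\gamma^{3/2}$ is admissible.

Together with $\sigma^2\le2L\bar\epsilon$, the four bounds prove the main claim. If $\gamma\le\min\{1/10,n^{-1/3}\}$, then $\Phi$ equals one of its last three terms. Those were bounded in terms of $\sigma^2/L$, which proves the remaining claim. ∎

## C Proof of Theorem 2

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1$ be the all-ones vector.

### C.1 A convex instance

We first prove the theorem with $\min\{n\gamma^2,\gamma\}$ in place of $\Phi$. Let $L'=L/3$, $g_i=e_i-\mathbf 1/n$ and $\mathcal K=\{(u,r)\in\mathbb R^n\times\mathbb R:\|u\|\le r\}$. Define

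$$\ell_i(u,r)=\langle g_i,u\rangle+\frac{L'}2\|u\|^2+\frac\mu2r^2+\mathrm{dist}_{\mathcal K}^2\big(\sqrt{L'}\,u,\sqrt\mu\,r\big).$$

These losses are $\mu$-strongly convex with $L$-Lipschitz gradients. Also $\Theta^*=\{0\}$ and $0<\epsilon\le1/(2L')$. For $r\ge0$, the last term equals $\frac12(\sqrt{L'}\|u\|-\sqrt\mu\,r)_+^2$.

Start at the origin. Then $r_k\ge0$ for all $k$, and

$$r_{k+1}\ge(1-2\eta\mu)r_k+\eta\sqrt{\mu L'}\,\|u_k\|,\qquad\|u_{k+1}-u_k+\eta g_{\xi(k)}\|\le\gamma\|u_k\|. \tag{11}$$

Let $J=\lfloor\min\{n/2,1/\gamma\}\rfloor\ge1$. Any sum of $J$ of the vectors $g_i$, with repetitions allowed, has squared norm at least $J-J^2/n\ge J/2$. Hence

$$\eta\sqrt{J/2}\le\|u_k\|+\|u_{k+J}\|+\gamma\sum_{l=k}^{k+J-1}\|u_l\|. \tag{12}$$

Summing over $k=t,\dots,t+J-1$ and using $\gamma J\le1$ gives $\sum_{l=t}^{t+2J-1}\|u_l\|\ge\eta J^{3/2}/3$.

Put $q=(1-2\eta\mu)^{2J}$. Then $q\ge(1-2\gamma/3)^{2/\gamma}\ge1/9$ and $1-q\le4\eta\mu J$. By (11),

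$$r_{t+2J}\ge qr_t+\tfrac1{27}\eta^2\sqrt{\mu L'}\,J^{3/2}.$$

Thus $\liminf_kr_k\ge\frac\eta{108}\sqrt{JL'/\mu}$, and

$$\liminf_kr_k^2\ge c\,\frac\epsilon\mu\,\gamma^2J\ge c'\,\frac\epsilon\mu\min\{n\gamma^2,\gamma\}.$$

### C.2 Parameters of the nonconvex instance

Multiplying the losses by $\eta n$ and using step size $1/n$ preserves the iterates, $\gamma$, $\kappa$ and $\epsilon/\mu$. We may thus assume $\eta=1/n$ and $L=n\gamma\le n$. Then

$$\Phi\le\gamma\min\{L,1+M\},\qquad M:=\min\{1/\gamma,\ \sqrt L,\ 1/\mu\}.$$

Let $\delta>0$ be a sufficiently small absolute constant. **The constants hidden in $O(\cdot)$ below do not depend on $\delta$.** If $M\le\delta^{-2}$, Section C.1 already proves the theorem. So assume $M>\delta^{-2}$, and set

$$m=\delta M,\quad\nu=2\mu,\quad\beta=\sqrt{\nu m},\quad R=\sqrt{m/\nu},\quad\zeta=\tfrac1{40}.$$

These parameters satisfy

$$m\ge1/\delta,\quad m\gamma\le\delta,\quad m^2\le\delta^2L\le n,\quad\nu\le\beta^2\le2\delta,\quad\beta R=\nu R^2=m. \tag{13}$$

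Define $a_i=(e_i-\mathbf 1/n)/\sqrt n$, and $c_A=\sum_{i\in A}a_i$ for $A\subset[n]$. Then

$$\|a_i\|^2\le\frac1n,\quad\|a_i\|_1\le\frac2{\sqrt n},\quad\|c_A\|_\infty\le\frac1{\sqrt n},\quad\|c_A\|^2=\frac{|A|(n-|A|)}{n^2}\le\frac14.$$

Fix any sequence of permutations. Let $A_k$ be the set of samples already used in the current epoch at time $k$, and put $c_k=c_{A_k}$. Then $c_{k+1}=c_k+a_{\xi(k)}$, and $c_k=0$ whenever $n$ divides $k$.

We first analyze a recursion, and then construct losses on which SGD follows it.

### C.3 A recursion that stays away from the origin

Start from $y_0=0\in\mathbb R^n$ and $r_0=R$. Define

$$z_k=y_k+\beta r_kc_k,\qquad D_k=(\|z_k\|-\zeta\beta r_k)_+,\qquad\lambda_k=\frac{m^2}nD_k,$$

$$y_{k+1}=y_k+a_{\xi(k)}-\lambda_k\hat z_k,\qquad r_{k+1}=\Big(1-\frac\nu n\Big)r_k+\beta\lambda_k\big(\zeta-\langle\hat z_k,c_k\rangle\big), \tag{14}$$

where $\hat z_k=z_k/\|z_k\|$, and $\hat z_k=0$ if $z_k=0$.

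**Lemma 4.** For all $k$,

$$10^{-4}R\le r_k\le100R,\qquad\|y_k\|_\infty=O(m/\sqrt n),\qquad D_k=O(1/m).$$

*Proof.* In Steps 1 and 2, suppose that the bounds on $r_k$ hold for all $k\le K$. Then $10^{-4}m\le\beta r_k\le100m$ for these $k$.

*Step 1: coordinatewise bound.* Let $w_k=y_k-c_k$. Then $w_{k+1}=w_k-\lambda_k\hat z_k$ and $z_k=w_k+(1+\beta r_k)c_k$. Since $\lambda_k\le\|z_k\|$, the point $w_{k+1}$ is a convex combination of $w_k$ and $-(1+\beta r_k)c_k$. Hence

$$\|w_k\|_\infty\le101m/\sqrt n\qquad(k\le K+1). \tag{15}$$

*Step 2: the increments are small.* For $k<K$, let

$$z'=w_{k+1}+(1+\beta r_{k+1})c_k=z_k-\lambda_k\hat z_k+\beta(r_{k+1}-r_k)c_k.$$

Then $z_{k+1}=z'+(1+\beta r_{k+1})a_{\xi(k)}$. Since $\|z'\|_\infty=O(m/\sqrt n)$, we get $\|z_{k+1}\|^2\le\|z'\|^2+O(m^2/n)$. The map $t\mapsto(\sqrt t-b)_+$ is $1/(2b)$-Lipschitz for $b>0$, so

$$D_{k+1}\le(\|z'\|-\zeta\beta r_{k+1})_++O(m/n).$$

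Moreover,

$$\|z'\|-\zeta\beta r_{k+1}\le D_k-\lambda_k+\beta|r_{k+1}-r_k|\le D_k-\lambda_k+\beta^2\lambda_k+O(m/n).$$

Thus $D_{k+1}\le(1-\frac{m^2}{2n})D_k+O(m/n)$. As $D_0=0$, we obtain for all $k\le K$

$$D_k=O(1/m),\qquad\lambda_k=O(m/n),\qquad|r_{k+1}-r_k|=O\Big(\frac{\nu R+\beta m}n\Big). \tag{16}$$

By (13), the last quantity is both $O(\delta R/n)$ and $O(m/n)$.

*Step 3: reduction to one epoch.* Let $N_k=r_k^2+\|w_k\|^2$. By (15), $N_k=r_k^2+O(\delta)R^2$. We show by induction over epochs that, at each epoch start $t$, the bounds on $r_k$ hold for $k\le t$ and

$$3\cdot10^{-4}R\le\sqrt{N_t}\le40R. \tag{17}$$

This is true at $t=0$. Suppose it is true at $t$. Then $2\cdot10^{-4}R\le r_t\le40R$. Induction on $K$ using (16) shows that $r_k=(1+O(\delta))r_t$ for $t\le k\le t+n$. So the bounds on $r_k$, and with them (15) and (16), hold throughout this epoch.

If $r_t>4\cdot10^{-4}R$, the lower bound in (17) holds at $t+n$. If $r_t<30R$, the upper bound holds at $t+n$. It remains to show that $N_{t+n}>N_t$ when $r_t\le4\cdot10^{-4}R$, and that $N_{t+n}<N_t$ when $r_t\ge30R$.

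Expanding (14) and using $w_k+\beta r_kc_k=z_k-c_k$ gives

$$N_{k+1}-N_k=-\frac{2\nu}nr_k^2-2\lambda_kD_k+2\lambda_k\langle\hat z_k,c_k\rangle+(r_{k+1}-r_k)^2+\lambda_k^2.$$

In what follows, sums run over $t\le k<t+n$. By (16) and $m^2\le n$,

$$N_{t+n}-N_t=2\Pi-2(1+O(\delta))\nu r_t^2+O(1),\qquad\Pi:=\sum_k\lambda_k\langle\hat z_k,c_k\rangle. \tag{18}$$

*Step 4: upper bound on $\Pi$.* Summation by parts, $c_t=c_{t+n}=0$ and (15) give

$$\Pi=-\sum_k\langle w_{k+1}-w_k,c_k\rangle=\sum_k\langle w_{k+1},a_{\xi(k)}\rangle\le202m.$$

If $r_t\ge30R$, then $\nu r_t^2\ge900m$, so (18) is negative.

*Step 5: lower bound on $\Pi$.* Put $b=\beta r_t\ge10^{-4}m$ and $\Lambda=\sum_k\lambda_k$. Throughout the epoch, $\|z_k\|\le\zeta\beta r_k+D_k\le2\zeta b$. In particular, $\|w_t\|=\|z_t\|\le2\zeta b$.

At $k=t+\lfloor n/2\rfloor$ we have $\|c_k\|\ge\sqrt2/3$, so $\|w_k\|\ge0.4b-2\zeta b$. Since $\Lambda$ is the length of the path of $w$,

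$$\Lambda\ge(0.4-4\zeta)b=0.3b.$$

Next, $(1+b)c_k=z_k-w_k+(b-\beta r_k)c_k$, and $\|z_k\|\ge\zeta\beta r_k$ whenever $\lambda_k>0$. Therefore

$$\begin{aligned}(1+b)\Pi&\ge\frac{\zeta b}2\Lambda+\sum_k\langle w_{k+1}-w_k,w_k\rangle\\&\ge\frac{\zeta b}2\Lambda-\frac12\|w_t\|^2-\frac12\sum_k\lambda_k^2\ \ge\ \frac{b^2}{400}-O(1).\end{aligned}$$

Since $b\ge10^{-4}/\delta$, this gives $\Pi\ge b/500$. If $r_t\le4\cdot10^{-4}R$, then $\nu r_t^2\le4\cdot10^{-4}b$, so (18) is positive.

This completes the induction. The other two bounds of the lemma follow from (15) and (16). ∎

### C.4 Construction of the losses

We use the following theorem of Wells (1973); see also Azagra et al. (2018). Let $E\subset\mathbb R^N$, and let $(\varphi,\Gamma):E\to\mathbb R\times\mathbb R^N$ satisfy

$$\varphi(q')\le\varphi(q)+\tfrac12\langle\Gamma(q)+\Gamma(q'),q'-q\rangle+\tfrac{K'}4\|q-q'\|^2-\tfrac1{4K'}\|\Gamma(q)-\Gamma(q')\|^2$$

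for all $q,q'\in E$. Then some function on $\mathbb R^N$ with $K'$-Lipschitz gradient has value $\varphi$ and gradient $\Gamma$ on $E$.

Call the data *$K$-compatible* if, for all $q,q'\in E$,

$$|\varphi(q')-\varphi(q)-\langle\Gamma(q),q'-q\rangle|\le K\|q-q'\|^2,\qquad\|\Gamma(q)-\Gamma(q')\|\le K\|q-q'\|.$$

Such data satisfy Wells's condition with $K'=5K$.

Let $D(z)=(\|z\|-\zeta m)_+$ and $F(z)=\frac{m^2}2D(z)^2$. The gradient $\nabla F(z)=m^2D(z)\,z/\max\{\|z\|,\zeta m\}$ is $m^2$-Lipschitz. Define

$$Z_A=\Big\{(tc_A,y)\in\mathbb R^{2n}:\ 10^{-2}\le t\le10^4,\ \ \|y\|_\infty\le\frac{C_0m}{\sqrt n},\ \ D(y+mc_A)\le\frac{C_0}m\Big\},$$

and $Z=\bigcup_AZ_A$. By Lemma 4, we can fix an absolute constant $C_0$ such that $(R/r_k)(c_k,y_k)\in Z_{A_k}$ for all $k$ and all sequences of permutations.

**Lemma 5.** Assign to $q=(tc_A,y)\in Z_A$ the value $F(y+mc_A)$ and the gradient $(0,\nabla F(y+mc_A))$. These data are well defined on $Z$ and $O(m^2)$-compatible.

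*Proof.* Take $q=(tc_A,y)\in Z_A$ and $q'=(t'c_{A'},y')\in Z_{A'}$. Put $\Delta=c_{A'}-c_A$, $s=\mathbf 1_{A'}-\mathbf 1_A$ and $\tilde s=t'\mathbf 1_{A'}-t\mathbf 1_A$. Then

$$\|\Delta\|^2=\frac1{2n^2}\sum_{j,l}(s_j-s_l)^2,\qquad\|t'c_{A'}-tc_A\|^2=\frac1{2n^2}\sum_{j,l}(\tilde s_j-\tilde s_l)^2.$$

Checking the four membership patterns of an index gives $|\tilde s_j-\tilde s_l|\ge\min\{t,t'\}|s_j-s_l|$. Since the $s_j$ are integers, we also have $|s_j-s_l|\le(s_j-s_l)^2$. Hence

$$\|\Delta\|\le100\|q-q'\|,\qquad\|\Delta\|_1\le n^{-3/2}\sum_{j,l}|s_j-s_l|\le2\sqrt n\,\|\Delta\|^2. \tag{19}$$

The first inequality shows that the data are well defined.

On $Z$, the values are $O(1)$ and the gradients are $O(m)$. This proves compatibility when $\|q-q'\|\ge1/m$.

Otherwise $\|\Delta\|\le100/m$. Let $z=y+mc_A$ and $\tilde z=z+m\Delta$. Since $\|z\|_\infty=O(m/\sqrt n)$, (19) gives $\big|\|\tilde z\|^2-\|z\|^2\big|=O(m^2\|\Delta\|^2)$. Therefore

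$$|D(\tilde z)-D(z)|=O(m\|\Delta\|^2),\qquad D(z),\,D(\tilde z)=O(1/m).$$

The map $z\mapsto z/\max\{\|z\|,\zeta m\}$ is bounded by $1$ and is $1/(\zeta m)$-Lipschitz. It follows that

$$|F(\tilde z)-F(z)|=O(m^2\|\Delta\|^2),\qquad\|\nabla F(\tilde z)-\nabla F(z)\|=O(m^2\|\Delta\|).$$

Finally, $y'+mc_{A'}=\tilde z+(y'-y)$. Expanding $F$ and $\nabla F$ at $\tilde z$, and using the last display and (19), gives both compatibility inequalities. ∎

Set

$$L_1=\delta L,\qquad\rho=\sqrt{m/L},\qquad u_i=\frac{(a_i,a_i)}{\sqrt2\,\|a_i\|},\qquad G=\sqrt{2(n-1)}.$$

Then $\|u_i\|=1$, $\|u_i\|_1\le4$ and $Gu_i=n(a_i,a_i)$. By (13),

$$\nu\le m^2\le L_1,\qquad\frac m{\sqrt n}\le\rho\le1,\qquad L_1\rho^2=\delta m\ge1,\qquad L_1\rho\ge m.$$

For each $i$, subtract from the data of Lemma 5 the value and gradient of the quadratic $\frac\nu2\|q\|^2+\frac{L_1}2\langle u_i,q\rangle^2$. The new data are $O(L_1)$-compatible.

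On $Z$ we have $\|q\|=O(m)$ and $\langle u_i,q\rangle=O(\rho)$. So the new values are $O(1+\nu m^2+L_1\rho^2)=O(L_1\rho^2)$, and the new gradients are $O(m+L_1\rho)=O(L_1\rho)$. Hence the data remain $O(L_1)$-compatible when we also prescribe zero value and zero gradient outside the open $\rho$-neighborhood $U$ of $Z$.

Wells's theorem gives an extension $\Psi_i$ with $O(L_1)$-Lipschitz gradient. It vanishes together with its gradient outside $U$. On $U$,

$$|\Psi_i(q)|=O(L_1\rho^2),\quad\|\nabla\Psi_i(q)\|=O(L_1\rho),\quad|\langle u_i,q\rangle|=O(\rho),\quad\|q\|=O(\beta R)\le R. \tag{20}$$

For $x=(p,r)\in\mathbb R^{2n}\times\mathbb R$, let $P_i(x)=(r/R)^2\,\Psi_i(Rp/r)$ if $r>0$, and $P_i(x)=0$ otherwise. The losses are

$$\ell_i(x)=-G\langle u_i,p\rangle+\frac\nu2\|x\|^2+\frac{L_1}2\langle u_i,p\rangle^2+P_i(x).$$

They do not depend on the sequence of permutations.

### C.5 Verification

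*Smoothness.* For $r>0$ and $q=Rp/r$,

$$\nabla P_i(x)=\frac rR\,V(q),\qquad V(q)=\Big(\nabla\Psi_i(q),\ \frac{2\Psi_i(q)-\langle q,\nabla\Psi_i(q)\rangle}R\Big). \tag{21}$$

The map $V$ is $O(L_1)$-Lipschitz and supported in $\{\|q\|\le R\}$, so $\|V\|=O(L_1R)$. Differentiating (21) almost everywhere shows that $\nabla P_i$ is $O(L_1)$-Lipschitz on $\{r>0\}$. Both $P_i$ and $\nabla P_i$ tend to zero uniformly as $r\downarrow0$, so this holds on the whole space. Thus $\nabla\ell_i$ has Lipschitz constant $O(\delta L)\le L$.

*Weak strong convexity.* Let $\omega=(su_i,0)$ with $s\in\mathbb R$. Since $P_i(\omega)=0$ and $P_i$ is positively $2$-homogeneous,

$$\ell_i(\omega)-\ell_i(x)-\langle\nabla\ell_i(x),\omega-x\rangle=\frac\nu2\|x-\omega\|^2+\frac{L_1}2(s-\langle u_i,p\rangle)^2+\mathcal R,$$

where $\mathcal R=P_i(x)-s\langle\nabla_pP_i(x),u_i\rangle$.

The term $\mathcal R$ vanishes unless $r>0$ and $Rp/r\in U$. In that case put $\varrho=\rho r/R$. By (20) and (21), $|P_i|=O(L_1\varrho^2)$, $\|\nabla_pP_i\|=O(L_1\varrho)$ and $|\langle u_i,p\rangle|=O(\varrho)$. So

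$$|\mathcal R|\le O(L_1\varrho^2)+O(L_1\varrho)\,|s-\langle u_i,p\rangle|\le O(L_1\varrho^2)+\frac{L_1}2(s-\langle u_i,p\rangle)^2.$$

Also $L_1\varrho^2=\delta\nu r^2\le\delta\nu\|x-\omega\|^2$. For small $\delta$ we conclude that, for all $x$,

$$\ell_i(\omega)\ge\ell_i(x)+\langle\nabla\ell_i(x),\omega-x\rangle+\frac\mu2\|x-\omega\|^2. \tag{22}$$

*Minimizers.* By the argument in (4), a stationary point at which (22) holds for all $x$ is the unique global minimizer.

Take $s=0$. Averaging (22) over $i$ and using $\nabla f(0)=-\frac Gn\sum_i(u_i,0)=0$ gives $\Theta^*=\{0\}$.

Take $s=G/(\nu+L_1)$. Then $\nabla\ell_i(\omega)=0$, so $\omega$ is the unique minimizer of $\ell_i$. This proves items 1 and 2 of the theorem, and it gives

$$0<\epsilon_i=\frac{G^2}{2(\nu+L_1)}\le\frac n{\delta L}=\frac1{\delta\gamma}.$$

*Trajectory.* Write $p=(c,y)$. Suppose that $r>0$ and $Rp/r\in Z_A$. By (21) and the prescribed data, $\nabla\ell_i(x)$ equals the gradient at $x$ of

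$$-n\langle a_i,c+y\rangle+\frac\nu2r^2+\frac{m^2}2\big(\|y+\beta rc_A\|-\zeta\beta r\big)_+^2,$$

with $A$ held fixed. A gradient step of length $1/n$ on this function adds $a_i$ to $c$ and updates $(y,r)$ by (14).

By induction, SGD started at $\theta_0=(0,0,R)$ has $\theta_k=(c_k,y_k,r_k)$ for all $k$. Lemma 4 and $\Phi\le2\gamma M$ now give

$$\mathrm{dist}^2(\theta_k)\ge10^{-8}R^2=\frac{10^{-8}\delta M}{2\mu}\ge\frac{10^{-8}\delta^2}4\cdot\frac\epsilon\mu\,\Phi.$$

This holds for every $k$ and every sequence of permutations. ∎

## D Proof of Proposition 1

Fix smooth compactly supported functions $\varphi,\chi$ with $\varphi(u)=u$ and $\chi(v)=v-1$ on $[-2,2]$. Let $K=\|\varphi\|_\infty\|\chi''\|_\infty$. For $\eta\le1/2$, define

$$\ell_\pm(u,v)=\frac\eta2v^2+\frac K2(|v|-2)_+^2\pm\varphi(u)\chi(v).$$

The gradients are $L$-Lipschitz for an absolute constant $L$, and we take $\eta\le1/L$. We have $\Theta^*=\{v=0\}$ and $\epsilon=O(1)$. Each loss is $\eta$-strongly convex in $v$ for fixed $u$, so Assumption 2 holds with $\mu_i=\eta$. Since $\Phi\le2L^2\eta^2$, we get $\bar\epsilon\Phi/\bar\mu=O(\eta)$.

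Consider an epoch that starts in the box $\{|u|\le\eta,\ \frac14\le v\le1\}$ and uses the signs $s$ and then $-s$. Its intermediate point lies in $[-2,2]^2$, and it ends at

$$u^+=(1-\eta^2)u-s\eta^3v,\qquad v^+=(1-3\eta^2+\eta^4)v+\eta^2+s\eta^3u.$$

Then $|u^+|\le\eta$ and

$$\tfrac14\le\tfrac14+\tfrac14\eta^2-\tfrac34\eta^4\le v^+\le1-2\eta^2+2\eta^4\le1.$$

So the box is invariant under every epoch. Taking $\theta_0=(0,1)$ proves the claim. ∎

## E Proof of Proposition 2

Average the first inequality of Lemma 1 over $i$. Since $f(x)\ge f(\omega)$,

$$\mathbb E\,\mathrm{dist}^2(\theta_{k+1})\le(1-\eta\bar\mu)\,\mathbb E\,\mathrm{dist}^2(\theta_k)+2\eta\gamma\bar\epsilon.$$

Iterating gives the upper bound.

For the lower bound, use the instance of Section C.1 with $J=\lfloor1/\gamma\rfloor$. Let $S$ be a sum of $J$ independent uniform draws from $\{g_i\}$. Then $\mathbb E\|S\|^2=J(1-1/n)$ and $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. Hölder's inequality gives $\mathbb E\|S\|\ge\sqrt{J/6}$.

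Hence (12) holds in expectation, with $\sqrt{J/6}$ in place of $\sqrt{J/2}$. The rest of Section C.1 is linear in $r_k$ and $\|u_k\|$, and it yields $\liminf_k\mathbb E\,r_k\ge c\eta\sqrt{JL/\mu}$. By Jensen's inequality,

$$\liminf_k\mathbb E\,\mathrm{dist}^2(\theta_k)\ge c'\,\frac{\epsilon\gamma}\mu.\qquad∎$$
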